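# Every Connected Bounded-Degree Subgraph Feature Requires Linear Weisfeiler–Leman Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive graph mining describes a graph by Boolean features of the form "the input contains the pattern $H$". A common argument for these features is that graph neural networks cannot reproduce them. The Weisfeiler–Leman (WL) dimension needed to *count* a pattern is known for every pattern, but lower bounds for *detecting* it have covered only special families. We prove that, for every fixed $\Delta$, every connected unlabeled pattern with $n$ nodes and maximum degree at most $\Delta$ requires WL dimension $\Theta(n)$ for detection. For a disconnected pattern, the dimension is linear in the number of nodes outside isolated nodes and isolated edges. The lower bound persists when the negative instance misses a constant fraction of the pattern. Thus a single such feature is beyond every network of sublinear WL order, whatever the shape of the pattern.

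## 1 Introduction

Whether a graph contains a given substructure is one of the most basic pieces of information used in graph classification. Kojima et al. (2025) build their Exact subgraph Isomorphism Network (EIN) on it. EIN selects a few connected patterns $H$ and passes their indicators $\psi_H(G)$ to a feed-forward network. On data defined by long cycles, it is exact where several expressive graph neural networks (GNNs) fail.

EIN chooses its patterns from the data, so one would like to know whether this advantage depends on the choice. The natural measure is the least $k$ for which $k$-WL determines $\psi_H$, because $k$-WL bounds the power of GNNs of the corresponding order. Arvind et al. (2020) determined the detectable patterns for $k=1$, and noted that already $k=2$ appears harder than the corresponding counting problem. The counting problem has since been solved, but its solution does not transfer. Large matchings, for example, are hard to count and easy to detect (see §3).

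We show that, at bounded degree, matchings are essentially the only exception. The difficulty is that a subgraph embedding may discard edges. If a hard instance is inserted into a host graph resembling $H$, an unintended copy of $H$ can use extra edges of the instance and drop edges elsewhere. For an arbitrary $H$, there is no evident rigid structure that prevents this. We obtain such a structure from a minimal counterexample in the space of local graph limits.

The paper makes three contributions.

- We determine the WL dimension of $\psi_H$ for every unlabeled pattern of bounded degree, up to a factor depending only on the degree bound.
- We prove the lower bound with a linear gap, so it also applies to approximate containment.
- We deduce that EIN with a single connected bounded-degree pattern on $n$ nodes expresses a classifier that no model of WL order $o(n)$ expresses.

## 2 Main Result: The WL Dimension of Subgraph Isomorphism Features

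First, §2.1 states the result. Next, §2.2 reduces it to eight lemmas, which are proved in the appendices. Finally, §2.3 returns to EIN.

### 2.1 Problem Definition

Graphs are simple and unlabeled, and $|H|$ is the number of nodes of $H$. We write $H\sqsubseteq G$ if $G$ has a subgraph, not necessarily induced, that is isomorphic to $H$. The feature of interest is $\psi_H(G)=\mathbb I(H\sqsubseteq G)$. Disjoint union is written $+$, and $tP$ consists of $t$ disjoint copies of $P$.

The *ports* $N(P)$ of a node set $P$ are its neighbors outside $P$, and $N[P]=P\cup N(P)$. A *branch* is a finite connected set with exactly one port.

We write $G\equiv_k G'$ if $k$-WL does not distinguish the two graphs. Equivalently, Duplicator wins the bijective $(k+1)$-pebble game (Cai et al., 1992; Hella, 1996).

**Definition 2.1.** Let $w(H)$ be the least $k\ge1$ such that $G\equiv_kG'$ implies $\psi_H(G)=\psi_H(G')$. Let $h(H)$ be the largest $k\ge1$ for which some pair $G\equiv_kG'$ satisfies
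$$H\sqsubseteq G\qquad\text{and}\qquad H-X\not\sqsubseteq G'\ \text{ for every node set }X\text{ with }|X|\le k.$$
If there is no such $k$, put $h(H)=0$.

Clearly $w(H)>h(H)$. Let $n_3(H)$ be the number of nodes in components of $H$ with at least three nodes.

**Theorem 2.1.** *For every $\Delta$ there is $c>0$ such that every graph $H$ of maximum degree at most $\Delta$ satisfies $h(H)\ge\lfloor c\,n_3(H)\rfloor$.*

**Corollary 2.1.** *For these graphs, $c\,n_3(H)<w(H)\le n_3(H)+O(1)$.*

For the upper bound, pebble a copy in $G$ of the components with at least three nodes. Duplicator's answer is a copy in $G'$, and the unpebbled parts remain equivalent for the remaining pebbles. There is an absolute constant $k_0$ such that $\equiv_{k_0}$ preserves the matching number (Anderson et al., 2015). Hence the rest of $H$ also embeds in $G'$.

### 2.2 Lower Bound

Throughout, $\Delta$ is fixed.

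#### 2.2.1 Basic Hard Instances

We use a standard transfer principle (cf. Atserias and Dawar, 2019, Lemma 1). Suppose that two graphs are built by the same rule from two structures. Each node is a name together with a tuple of at most $d$ elements. Existence and adjacency of nodes depend only on the names and on the relations and equalities among these elements. Then $d$ pebbles on the structures simulate one pebble on the graphs. Every construction below has this form with $d\le3$.

**Lemma 2.1.**

(a) *If $(F+C)-X\sqsubseteq G+C$, then $F-X'\sqsubseteq G$ for some $X'$ with $|X'|\le|X|$.*

(b) *Every node set $U$ of $H$ satisfies $h(H)\ge h(H[U])-|N(U)|$.*

A *routing instance* consists of $m$ *requests* and of disjoint sets of *tokens*, called *fibers*. Each fiber has level 1, 2 or 3. A request uses one fiber of each level, and specifies edges from its second fiber to its first and third. The size of a fiber equals its number of users, so there are $3m$ tokens. A *route* of a request is a path along its edges with one token from each of its fibers. We regard an instance as a graph on the tokens with one color per fiber. In the *sharing graph*, two requests are adjacent if they share a fiber.

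**Lemma 2.2.** *There is $\gamma_0>0$ such that, for all large $\nu$, there are instances $I\equiv_{\gamma_0m}I'$ with the same fibers and the same $m=\Theta(\nu)$ requests, satisfying the following.*

(a) *$I$ has disjoint routes, one per request. $I'$ does not have $(1-\gamma_0)m$ disjoint routes.*

(b) *Fibers have at most four tokens, and two requests share at most one fiber.*

(c) *Let $i\ne j$ share a fiber of level $\ell\le2$. At most four requests are reachable from $j$ through fibers of level greater than $\ell$, and $i$ is not among them.*

**Lemma 2.3.**

(a) *Let $P$ be connected with $p\ge3$ nodes. There is $\varepsilon>0$ such that, for all large $\nu$, there are graphs $Y\equiv_{\varepsilon t}Y'$ on $pt$ nodes, with $t=\Theta(\nu)$, where $tP\sqsubseteq Y$ and $Y'$ does not have $(1-\varepsilon)t$ disjoint copies of $P$.*

(b) *There is $\varepsilon>0$ such that, for all large $\nu$, there are graphs $Z\equiv_{\varepsilon q}Z'$ on $q=\Theta(\nu)$ nodes, where $Z$ has a Hamiltonian path and every union of disjoint paths in $Z'$ has fewer than $(1-\varepsilon)q$ edges.*

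The proofs are in Appendices A–C.

#### 2.2.2 A Minimal Counterexample

A *ball* is the rooted graph induced by the nodes within a given distance of a root. A sequence of graphs $H$ of maximum degree at most $\Delta$, with $n=|H|\to\infty$, is *easy* if:

1. $h(H)=o(n)$;
2. for each fixed $r$, only $o(n)$ nodes lie in components with at most $r$ nodes;
3. the frequency of every ball converges.

The *language* $\mathcal L$ of the sequence consists of the infinite connected graphs all of whose balls have positive limiting frequency. A ball of positive frequency extends to a larger ball of positive frequency. By the degree bound, positivity also survives moving the root. Hence these balls are exactly the balls of graphs in $\mathcal L$.

For a fixed radius, all but $o(n)$ nodes of $H$ have a ball of $\mathcal L$. Conversely, each ball of $\mathcal L$ has $\Omega(n)$ occurrences in $H$ whose mutual distances exceed any prescribed constant. By a *set in $\mathcal L$* we mean a finite node set of some $T\in\mathcal L$.

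**Lemma 2.4.** *If Theorem 2.1 fails, there is an easy sequence whose language has the following two properties.*

(M) *For every ball $B$ of $\mathcal L$ and every $\beta$, each sufficiently large set in $\mathcal L$ with at most $\beta$ ports contains an occurrence of $B$.*

(B) *$\mathcal L$ has either no branch or arbitrarily large branches.*

The proof is in Appendix D. From now on we fix such a sequence.

#### 2.2.3 Case Analysis

Call $\mathcal L$ *ramified* if, for some $b$, it has arbitrarily large sets with at most $b$ ports. In that case we use the following notation.

- $b\ge1$ is the least such number.
- $s_0$ is chosen so that every set with at least $s_0/(\Delta b)$ nodes has at least $b$ ports.
- $\mathcal S$ is the infinite set of sizes $s\ge s_0$ of sets with $b$ ports.
- For $s\in\mathcal S$, choose a set of size $s$ with $b$ ports and the fewest incident edges. Let $W_s$ be the graph formed by these edges, with the set marked.
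- A *$W_s$-set* is a node set whose incident edges form a copy of this marked graph. The union of all $W_s$-sets in a graph is denoted $A_s$.

**Lemma 2.5.** *If $\mathcal L$ is ramified, every ball of $\mathcal L$ has an occurrence, in some $T\in\mathcal L$, whose removal leaves exactly one infinite component.*

Otherwise $H$ contains long thin strips, which encode Hamiltonian paths (Appendix E).

**Lemma 2.6.** *If $\mathcal L$ is ramified, it has a ball $B$ such that, for all large $s\in\mathcal S$, every occurrence of $B$ in every $T\in\mathcal L$ meets $N[A_s]$.*

Otherwise the sets $A_s$, which embeddings must preserve, isolate a packing problem (Appendix F).

**Lemma 2.7.** *$\mathcal L$ does not have arbitrarily large branches.*

Here we replace small branches by a packing instance. The two preceding lemmas force a copy of $H$ to restore almost all of them (Appendix G).

**Lemma 2.8.** *$\mathcal L$ has a branch.*

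Here we insert a routing instance into $H$. Unintended copies are excluded by Lemmas 2.5 and 2.6 if $\mathcal L$ is ramified, and by a random placement of the requests if it is not (Appendix H).

*Proof of Theorem 2.1.* Lemmas 2.7 and 2.8 contradict (B). ∎

### 2.3 Consequences for EIN and Graph Neural Networks

**Corollary 2.2.** *Let $H$ be connected, with $n\ge3$ nodes and maximum degree at most $\Delta$, and let $1\le k\le cn$. There is a classification task on which EIN with the single pattern $H$ has accuracy 100%, while every classifier invariant under $\equiv_k$ has accuracy 50%.*

The task is the uniform distribution on the two graphs of Theorem 2.1, labeled by $\psi_H$.

**Remark 2.1.** Counting an $n$-node pattern requires dimension less than $n$. For connected bounded-degree patterns, detection is therefore as hard as counting up to a constant factor. In particular, for each $k$ and $\Delta$, only finitely many connected patterns of maximum degree at most $\Delta$ are detectable by $k$-WL.

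**Remark 2.2.** The linear bound needs both the degree bound and the absence of labels. Stars are detectable by 1-WL, and so are trees with pairwise distinct labels. Our proof uses compactness and gives no explicit value of $c$, so it says nothing about a particular small pattern.

## 3 Related Work

Subgraph indicators have long been used in predictive graph mining (Kudo et al., 2004; Nakagawa et al., 2016), and Kojima et al. (2025) combine them with a neural network. The connection between GNNs and WL is due to Xu et al. (2019) and Morris et al. (2019). The dimension needed to count $H$ is the maximum treewidth of a homomorphic image of $H$ (Neuen, 2024; Lanzinger and Barceló, 2024). These proofs produce two different counts, whereas detection requires one count to be zero.

The closest work on detection is by Arvind et al. (2020). They classify the patterns with $w(H)=1$, prove $w(H)>2$ for patterns with a unique 4-clique, and show that each dimension detects only finitely many cycles. Atserias et al. (2021) prove a linear lower bound for Hamiltonicity. The construction of Cai et al. (1992) handles patterns whose homomorphic core has large treewidth, but this argument gives nothing for bipartite patterns. To our knowledge, no bound tending to infinity was known for all connected patterns of bounded degree.

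In complexity theory, hardness is known for factors (Kirkpatrick and Hell, 1983), spanning trees (Papadimitriou and Yannakakis, 1982), hereditary pattern classes (Jansen and Marx, 2015), and grids and walls (Chen et al., 2017). These results use either a particular shape or the freedom to pass to a convenient subpattern. Neither is available here.

Several of our ingredients are borrowed. The equations in Appendix B follow Atserias and Dawar (2019), with a consistency argument as in Schoenebeck (2008). Appendix C adapts the duplicated-node gadget of Kirkpatrick and Hell (1983) and the exclusive-or gadget of Garey et al. (1976). Lemma 2.1(a) is a Cantor–Bernstein argument, and local limits are due to Benjamini and Schramm (2001). The new part is the reduction of an arbitrary pattern to these instances, in Appendices D–H.

## 4 Conclusions

For unlabeled patterns of bounded degree, the WL dimension of the subgraph isomorphism feature is $\Theta(1+n_3(H))$. The expressive advantage of exact subgraph features thus holds for every large connected pattern in this class. Explicit constants and a pattern-by-pattern classification at unbounded degree remain open.

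## A Proof of Lemma 2.1

(a) Let $\sigma$ be the embedding. Starting from a node of $F$, apply $\sigma$ repeatedly until reaching $G$ or a deleted node. By injectivity these trajectories are finite and disjoint, so at most $|X|$ of them end in $X$. Two adjacent surviving nodes have adjacent iterates. Since no edge joins $G$ to $C$, they enter $G$ at the same time. The endpoints of the trajectories define the required embedding.

(b) Take a pair witnessing $h(H[U])$. Add to both graphs a disjoint copy of $C=H-N[U]$, and then $|N(U)|$ nodes adjacent to everything. The first graph now contains $H$. If $H-X$ embeds in the second, delete the preimages of the universal nodes and apply (a). ∎

## B Proof of Lemma 2.2

**Equations.** Choose $100\nu$ independent random equations $x+y+z=e$ over $\mathbb F_2$ on $\nu$ variables, with $x,y,z$ distinct. For a small constant $\alpha$, with high probability every $j\le\alpha\nu$ equations involve more than $7j/4$ variables. Indeed, the union bound is
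$$\sum_{j\le\alpha\nu}\binom{100\nu}{j}\binom{\nu}{\lfloor7j/4\rfloor}\Big(\frac{7j}{4\nu}\Big)^{3j}\le\sum_{j\le\alpha\nu}\big(O(1)\,(j/\nu)^{1/4}\big)^j=o(1).$$
More than $j/2$ of these variables occur exactly once in the $j$ equations. By Hoeffding's inequality and a union bound, with high probability no assignment satisfies more than 60% of the equations.

Delete all equations containing a variable that occurs more than $\delta$ times. For a large constant $\delta$, this removes at most 10% of them with probability at least $1/2$. We obtain a system in which every assignment violates at least a third of the equations.

Let $X$ be a set of fewer than $\alpha\nu/4$ variables. Consider the sets of at most $\alpha\nu/2$ equations whose sum involves only variables in $X$. They are closed under symmetric difference, because the difference has at most $\alpha\nu$ equations and hence, by expansion, at most $2|X|$. Expansion also shows that their sums have distinct left sides. The right sides therefore define a linear functional on a subspace $L_X\subseteq\mathbb F_2^X$.

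Call an assignment to $X$ *consistent* if it agrees with this functional. For $X\subseteq X'$ with $|X'|<\alpha\nu/4$, we have $L_{X'}\cap\mathbb F_2^X=L_X$. Thus consistent assignments can be both restricted and extended.

**Requests.** For each variable, arrange $4\delta$ requests in a ring. Their fibers are copies of $\{0,1\}$, and their edges join equal bits. Consecutive requests share a fiber, alternately at levels 1 and 3. Each ring request shares its second fiber with its own *partner* request. The third fiber of a partner is a private singleton joined to both bits.

For each equation $x+y+z=e$, reserve two partners of $x$, one of $y$ and one of $z$, all at odd ring positions. These four share a first fiber $\mathbb F_2^2$. They join its token $(u_1,u_2)$ to the bits
$$u_1,\qquad u_1,\qquad u_2,\qquad u_1+u_2+e,$$
respectively. The first fiber of an unreserved partner is a private singleton joined to both bits. This defines $I'$, and setting every $e$ to zero defines $I$.

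Property (b) is immediate. Without the fibers of level 1, the sharing graph splits into paths consisting of two ring requests and their partners, which gives (c).

**Routes.** In a fully routed ring the bits alternate. All partners at odd positions then take the same bit, which we call the value of the variable. For an equation, the first two partners occupy the line $u_1=x$. The other two must take $(x+1,y)$ and $(x+1,y+1)$, which is possible exactly when $x+y+z=e$. Hence the zero assignment routes $I$.

Suppose that $I'$ has $(1-\eta)m$ disjoint routes, so at most $3\eta m$ tokens are unused. A partner has at most one route. A ring request with two routes leaves its partner's singleton unused. So all but $4\eta m$ requests have a route. Each unrouted request affects at most $\delta$ equations, and all other equations are satisfied. Thus $\eta$ is bounded below by a constant, proving (a).

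**Equivalence.** Duplicator maintains a consistent assignment $\xi$ to the variables of the pebbled tokens, at most three per token. For each fiber she extends $\xi$ to its variables. She translates a binary fiber of $x$ by $\xi_x$, and an equation fiber by $(\xi_x,\xi_y)$. Consistency gives $\xi_x+\xi_y+\xi_z=e$, so adjacency is preserved. This strategy works with $\Omega(\nu)$ pebbles. ∎

## C Proof of Lemma 2.3

Both constructions are applied to $I$ and to $I'$. Each token lies on a bounded number of routes.

(a) Replace every token of level 3 by $p-2$ copies, so that each route has $p$ elements. Choose a root $\rho$ of $P$ whose sequence of breadth-first layer sizes is lexicographically least, and let $v$ lie in its last layer.

The graph contains the elements and a copy $P_r$ of $P$ for every route $r$. For each $j\le p$ it also contains a *connector*, which is a copy of $P-v$. The two *ends* of this connector are the $j$-th node of $P_r$ and the $j$-th element of $r$. Both ends are joined to the neighbors of $v$ in the connector.

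Given a full routing, cover each chosen $P_r$ by itself and complete its connectors with the elements of $r$. Complete all other connectors with their ends in $P_r$. This covers the graph by copies of $P$.

Conversely, consider a packing that covers a connector. By lexicographic minimality, the copy through $\rho$ takes all layers before the last, and at least as many nodes in the last layer as $P$ has. It therefore consists of the connector and its two ends, with one node omitted. An omitted connector node would have no free neighbor. So exactly one end is omitted.

If $P_r$ and its connectors are all covered, the nodes of $P_r$ left by the connectors must be covered within $P_r$. Hence the connectors take all elements of $r$ or none. A packing that misses $\eta t$ nodes thus yields disjoint routes covering all but $O(\eta t)$ tokens. Lemma 2.2(a) bounds $\eta$ from below.

(b) A *ladder* has two rails, each a path on four nodes, with corresponding nodes joined by paths of length two. Give every token $y$ two terminals $y^\pm$, and every route $r$ two terminals $r^\pm$. For every $y\in r$, add a ladder whose lower rail is connected between $y^-$ and $y^+$. Connect the three upper rails of $r$ in series between $r^-$ and $r^+$, and add the edge $r^-r^+$. Finally, join each terminal by a path of length two to its own node in one common clique.

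A ladder can be traversed completely between the two ends of either rail. Given a full routing, traverse the ladders of chosen routes from their token terminals, and use the edges $r^-r^+$ of these routes. Traverse the other ladders from their route terminals. The clique links these paths into a Hamiltonian path.

Conversely, consider a union of disjoint paths in which all nodes of a ladder have degree two. Each rail uses either its first and last edges, or its middle edge and both external edges. If the two rails behave alike, there is a cycle. So exactly one rail uses its external edges.

Wherever all nearby nodes outside the clique have degree two, the three upper rails of a route behave alike, and each token uses exactly one lower rail. With $(1-\eta)q$ edges, at most $2\eta q$ nodes have degree below two. We again obtain disjoint routes covering all but $O(\eta q)$ tokens. ∎

## D Proof of Lemma 2.4

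**Existence.** If the theorem fails, there are graphs with $n_3\to\infty$ and $h=o(n_3)$. By Lemma 2.1(b), we may delete their components with at most two nodes. By Lemmas 2.1(b) and 2.3(a), each fixed connected graph occurs only $o(n)$ times as a component. A subsequence is therefore easy.

**Minimality.** The vectors of limiting frequencies of easy sequences form a compact set, by diagonalization. Start with the vectors whose support lies in a given support. Go through all balls in order, and restrict to the vectors that vanish on the current ball whenever there are any. A vector in the intersection has minimal support.

Such a vector satisfies (M). Otherwise there are sets $Q_j$ with $|Q_j|\to\infty$, at most $\beta$ ports, and no occurrence of $B$. They have at most $\Delta\beta$ components, so we may take them connected. For fixed $j$, the graph $H$ contains $t=\Omega(n)$ distant copies of $Q_j$, and Lemma 2.1(b) gives
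$$h(tQ_j)\le h(H)+\beta t=(\beta+o(1))\,t.$$
A diagonal subsequence of the graphs $tQ_j$ is thus easy. For a fixed radius, only boundedly many nodes of $Q_j$ are near a port. The new support is therefore contained in the old one and omits $B$, a contradiction.

**Branches.** Suppose that the language has branches, all of size at most $s$. Let $H^-$ arise by deleting all branches of size at most $s$ from $H$. It has $\Omega(n)$ nodes, of which $o(n)$ lie in components of any bounded size.

We claim that $h(H^-)=o(n)$. Otherwise take a witnessing pair, and attach to each node $\Delta$ private cliques of size $s$. The first graph contains all but $o(n)$ nodes of $H$. By Lemma 2.1(b) and $h(H)=o(n)$, so does the second. With $o(n)$ exceptions, a node placed in a private clique lies in a branch of size at most $s$. Hence all but $o(n)$ nodes of $H^-$ embed in the original second graph, a contradiction.

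A subsequence of the graphs $H^-$ is therefore easy. Its language has no branch, since such a branch would extend to a branch of the original language and would have been deleted. Minimizing the support once more gives both (M) and (B). ∎

## E Proof of Lemma 2.5

A *strip of mesh $M$* is a sequence of disjoint connected sets $V_1,\dots,V_L$ in some $T\in\mathcal L$, called *segments*. Each has at most $M$ nodes, two are adjacent exactly when consecutive, and only $V_1$ and $V_L$ have neighbors outside the strip.

Suppose that every occurrence of a ball $F$ leaves at least two infinite components.

**Long strips exist.** Take a very large set $P\subseteq T$ with $b$ ports, and a maximal family of disjoint, nonadjacent occurrences of $F$ in $T$. By (M), arbitrarily many members lie in $P$ when $P$ is large enough. Each of them separates two ports of $P$, so many separate the same pair. List all members in $P$ that separate this pair as $F_1,F_2,\dots$, in their order between the two ports.

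Every component of $T-\bigcup_i F_i$ is adjacent to one $F_i$ or to two consecutive ones. Add it to the first of these, obtaining connected sets $V_i$. At most $b$ of these sets contain a port of $P$, and the others lie in $P$. So there is a long run of finite ones.

Within this run, another family member inside $V_i$ could leave two infinite components only by separating $F_i$ from $F_{i+1}$. It would then have been listed. Since $V_i\setminus F_i$ has at most $2|F|$ ports, maximality and (M) bound its size. Hence there are arbitrarily long strips of bounded mesh.

A *cut* of a strip is a set of nodes of inner segments that separates $V_1$ from $V_L$ within the strip. Let $\omega$ be least such that, for some mesh $M$, there are arbitrarily long strips in which every inner segment contains a cut of size at most $\omega$. Arbitrarily long such strips have no smaller cut at all. Otherwise every window of some fixed length would contain one, and merging the segments of each window would contradict the choice of $\omega$. Let $\Omega_L$ be such a strip of length $L$.

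**Long strips are hard.** Take $Z,Z'$ from Lemma 2.3(b), and a large constant $\lambda$. Replace every node by a clique of size $\omega$, its *core*. For every ordered edge, add a private clique of size $\lambda$ joined to both cores. Call the resulting graphs $G$ and $G'$. Let $t$ be largest with $t|\Omega_L|\le(q-3)(\lambda-4M)$.

Place $t$ copies of $\Omega_L$ end to end. Greedily choose cuts of size $\omega$ so that the segments from one cut to the next, inclusive, have between $\lambda-3M$ and $\lambda$ nodes. Map the cuts to consecutive cores on a Hamiltonian path of $Z$, and the remaining parts to private cliques. This shows $t\Omega_L\sqsubseteq G$.

Now suppose $t\Omega_L-X\sqsubseteq G'$ with $|X|\le q$. Delete the nodes mapped to cores. There remain $O(q+t)$ components, each with at most $\lambda$ nodes and at most $2\omega$ ports outside $X$. Discard those adjacent to $X$ or meeting the first two or last two segments of a copy. There are at most $\Delta|X|+4Mt$ of these.

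A remaining component is *full* if it contains a whole segment. If it is not full, every segment that it meets contains one of its ports, so it has at most $2\omega M$ nodes. The number of full components is therefore at least
$$q-O(q/\lambda+|X|+t),$$
where the constant depends only on $\Delta$, $M$ and $\omega$.

The ports of a full component contain a cut on each side of it. So it is adjacent to all $2\omega$ nodes of the two cores at its edge of $Z'$. Among three full components of one strip, the middle one separates the closed neighborhoods of the other two. Thus each core serves at most two full components. Their edges also form no cycle or double edge, since the leftmost component of a cycle could not share its left ports. These edges therefore form disjoint paths in $Z'$.

Choose $\lambda$ large and then $L$ large, noting that $t\le q\lambda/L$. Lemma 2.3(b) gives $h(t\Omega_L)\ge c'q$, with $c'>0$ independent of $L$. We can choose $q=\Theta(n)$ so that $H$ contains $t$ distant copies of $\Omega_L$. By Lemma 2.1(b),
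$$h(H)\ge c'q-2\Delta Mt=\Omega(n),$$
a contradiction. ∎

## F Proof of Lemma 2.6

### F.1 Auxiliary Construction

The remaining proofs share one setup. Choose $\Theta(n)$ distant occurrences of a ball of $\mathcal L$, and the same bounded set, called a *hole*, in each. Let $U$ be the union of the holes.

We build hosts $G\equiv_{\Omega(n)}G'$ on $V(H)$ with $H\sqsubseteq G$. Both keep the *frame* $H-U$. The nodes of $U$, now called tokens, are joined only to nodes of $N[U]$.

By the definition of $h$, there is a graph $\hat H\cong H$ on the same nodes with at most $\Delta(h(H)+1)=o(n)$ edges outside $G'$. Fix a radius much larger than all other constants in the argument, and take the holes farther apart still. A node is *exceptional* if its ball of this radius in $\hat H$ is not a ball of $\mathcal L$, or has an edge outside $G'$. A hole is exceptional if an exceptional node lies within this radius of it in $H$. There are $o(n)$ exceptional nodes and holes.

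**Lemma F.1.** *A $W_s$-set of $H$ that avoids $N[U]$ and has no exceptional node is a $W_s$-set of $\hat H$.*

*Proof.* In $\hat H$ the set has no new incident edge. It therefore has at most $b$ ports and at most $\Delta b$ components. By the choice of $s_0$, its largest component is adjacent to all $b$ ports. So the set is connected together with its ports, and it occurs in $\mathcal L$. By the minimality of $W_s$, it has lost no edge. ∎

The same argument shows that $W_s$ is connected.

### F.2 Proof of the Lemma

We define *admissible* sets recursively. The empty set is admissible. If $D$ is admissible and $s\in\mathcal S$, put
$$D_0=N[A_s]\setminus D,\qquad D_{j+1}=N[D_j]\setminus D.$$
Then every $D\cup D_r$ is admissible. Each admissible set is given by a rule of bounded radius, which can be evaluated in any graph.

**Step 1: If $D$ is admissible and $T\in\mathcal L$, then $T-D$ has no finite component with at least three nodes.**

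Suppose that $P$ is such a component. Use $t$ copies of it as holes. Put $Y$ or $Y'$ from Lemma 2.3(a) on $U$, and join $U$ completely to $N(U)$.

Every set in the construction of $D$ is the same in $H$ and $\hat H$, up to $o(n)$ nodes. Since $\hat H\cong H$, its two versions have equal size, so one inclusion suffices. Whenever the construction takes a neighborhood $N[A]$, this neighborhood lies in $D$, and hence $A$ avoids $N[U]$. Lemma F.1 now gives the inclusion for $A_s$. For each neighborhood step, we use $N_{\hat H}[A]\subseteq N_H[A]$, again up to $o(n)$ nodes.

Consequently, all but $o(n)$ nodes of $H-D=tP+C$ embed in $G'-D=Y'+C$. By Lemma 2.1(a), $Y'$ has $t-o(n)$ disjoint copies of $P$, a contradiction.

**Step 2: Finding $B$.**

Choose an admissible $D$, a graph $T\in\mathcal L$, and a connected triple $Q\subseteq T-D$ that minimize $|N(Q)\setminus D|$. Let $B_1$ be a ball, with $Q$ marked, that determines $D$ on $N[Q]$. In every occurrence of $B_1$:

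(∗) If $Q$ misses $N[A_s]$, then so does its whole component in $T-D$.

Otherwise take the least $r$ for which $D_r$ meets $N(Q)$. The admissible set $D\cup D_r$ misses $Q$ and contradicts minimality.

Suppose that the lemma fails. Given $B_j$, choose $s_j$ so that some occurrence of $B_j$ misses $N[A_{s_j}]$. By (M), we can take $s_j$ so large that every $W_{s_j}$-set contains an occurrence of $B_j$. Let $B_{j+1}$ be a larger ball around the former occurrence, large enough to show that it misses $N[A_{s_j}]$.

By (M), a sufficiently large set with $b$ ports contains a $W_{s_j}$-set for every $j\le b+1$. Inside the $j$-th one, take an occurrence of $B_j$ with triple $Q_j$. For $i<j$, the triple $Q_j$ misses $N[A_{s_i}]$, while $Q_i\subseteq A_{s_i}$.

By (∗), the $b+1$ triples lie in distinct components of the complement of $D$. By Step 1 these components are infinite, so each contains one of the $b$ ports. This is impossible. ∎

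## G Proof of Lemma 2.7

### G.1 Auxiliary Lemma

In this subsection, $\mathcal L$ is ramified and $B$ is the ball of Lemma 2.6.

A *shell* around a root is a finite connected set $\Sigma$ whose removal leaves the root in a finite component, denoted $\operatorname{in}(\Sigma)$. By Lemma 2.5, every ball extends to a larger ball with a shell whose inside contains the original ball. To see this, connect the neighbors of the ball within the unique infinite component. By (M), every ball also extends to one containing a disjoint occurrence of $B$.

Start with a ball that has at least $s_0$ nodes and contains the closed neighborhood of the hole. Extend it by adding, from the inside out:

1. $b+1$ nested shells;
2. an occurrence of $B$;
3. $b+1$ further nested shells.

Let $v$ be the size of a ball containing all these shells and their insides. Choose $s>v$ for which Lemma 2.6 applies, and increase the radius by at least $s+2$. The added nodes form a *zone*. Repeat the construction to obtain $K$ zones.

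A zone is *intact* if its nodes have the same incident edges in $\hat H$ as in $H$. The two graphs have equally many edges, and at most $\Delta|U|$ edges of $\hat H$ meet $U$. So at most $\Delta|U|+o(n)$ frame edges are missing from $\hat H$. Each meets at most two zones. The number of holes that are exceptional or have no intact zone is therefore at most
$$2\Delta|U|/K+o(n).\tag{1}$$

**Lemma G.1.** *Consider an intact zone of a nonexceptional hole. Then $\hat H$ has a $W_s$-set $\hat S$ containing a shell $\Sigma$ of the zone. Moreover, there is a connected set $S$ of $H$ with*
$$\Sigma\cup\operatorname{in}(\Sigma)\subseteq S\subseteq\hat S\cup\operatorname{in}(\Sigma)\qquad\text{and}\qquad N_{\hat H}(\hat S)=N_H(S),$$
*and these ports lie in the zone.*

*Proof.* The occurrence of $B$ persists in $\hat H$, so it meets $N[\hat S]$ for some $W_s$-set $\hat S$. The set $N[\hat S]$ is connected and has more than $v$ nodes. It therefore meets all the inner shells or all the outer shells. One of these $b+1$ shells, say $\Sigma$, contains no port of $\hat S$. Since $\Sigma$ is connected, it lies in $\hat S$.

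Let $S_0$ be the component of $\hat H[\hat S\setminus\operatorname{in}(\Sigma)]$ containing $\Sigma$. It has at most $s$ nodes, so it stays in the zone. Put $S=S_0\cup\operatorname{in}(\Sigma)$. Every port of $S$ in $H$ lies in the zone and is a port of $\hat S$. Since $|S|\ge s_0$, there are at least $b$ of them. They are thus all the ports of $\hat S$. ∎

### G.2 Proof of the Lemma

Suppose that there are arbitrarily large branches, so $b=1$. In an infinite connected graph, two intersecting branches are nested, because otherwise their union has no port. If one branch properly contains another, it also contains the port of the smaller one and every branch at that port.

Use $t$ copies of a branch $P$ with $p\ge3$ nodes as holes, and let $z_i$ be the port of the $i$-th hole. Put $Y$ or $Y'$ from Lemma 2.3(a) on $U$, and join every token to every $z_i$.

**Choice of $s$.** In each zone we choose $s$ as follows. Let $T\in\mathcal L$ contain the current ball of size $v$. The argument of Lemma G.1 applies in $T$ itself for all large $s\in\mathcal S$. It shows that the branches containing the hole form an infinite chain, which exhausts $T$.

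By (M), there is a branch with more than $v$ nodes outside any given member of the chain. By nestedness, it enters the chain in one step. So there are arbitrarily large members $R$ whose successor has more than $|R|+v$ nodes. Take $s=|R|$, and include this successor and its port in the extended ball.

In $T$, the $W_s$-set given by Lemma G.1 contains a member of the chain. If this member were smaller than $R$, then $R$ would contain the whole $W_s$-set and its port, which is impossible. Hence $R$ is itself a $W_s$-set. In particular, all $W_s$-sets are connected.

**Counting tokens.** Let $e$ be the number of holes counted in (1). For each other hole $i$, take $\hat S_i$, $S_i$ and $\Sigma_i$ from Lemma G.1, with $R$ and $s$ from the corresponding zone. The set $S_i$ is a member of the chain with at most $s+v$ nodes, so $S_i\subseteq R$. Since $S_i\setminus P$ has at most $s-p$ nodes, $\hat S_i$ contains $z_i$ and a token.

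The sets $\hat S_i$ are disjoint. Otherwise we may assume $\hat S_j\subseteq\hat S_i$. Consider a path in $\hat S_i$ from a token of $\hat S_j$ to $\Sigma_i$. It cannot leave $\hat S_j$ through its port, because it would then have to continue in the frame, where the holes are too far apart. So $\hat S_j$ contains $\Sigma_i$, and hence also the port of $\hat S_i$, a contradiction.

It follows that at most $e$ of the sets $\hat S_i$ contain some $z_j$ with $j\ne i$. Each of the others consists of nodes of $S_i\setminus P$ and a set $U_i$ of at least $p$ tokens. There are $pt$ tokens in total, so $|U_i|=p$ for at least $t-(2p+2)e$ holes. For these holes,
$$S_i=R\qquad\text{and}\qquad\hat S_i=(R\setminus P)\cup U_i.$$

**Recovering $P$.** Fix such a hole, and let $z$ be the port of $R$. Since $R$ and $\hat S_i$ are both $W_s$-sets, there is an embedding of $H[R\cup\{z\}]$ in $G'[\hat S_i\cup\{z\}]$ that fixes $z$.

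In these two graphs, the nodes no farther from $z$ than $z_i$ form the same set. The embedding maps this set into itself, hence onto itself. Deleting it leaves $P+C\sqsubseteq Y'[U_i]+C$ for some graph $C$. Lemma 2.1(a) gives $P\sqsubseteq Y'[U_i]$.

By (1), $e\le2\Delta pt/K+o(n)$. For large $K$, we obtain more than $(1-\varepsilon)t$ disjoint copies of $P$ in $Y'$, contradicting Lemma 2.3(a). ∎

## H Proof of Lemma 2.8

Suppose that $\mathcal L$ has no branch.

### H.1 Construction

If $\mathcal L$ is not ramified, let $\mathcal C$ consist of all graphs of $\mathcal L$ with all choices of root. If it is ramified, fix $s_*\in\mathcal S$ so large that every $W_{s_*}$-set contains $B$, and allow only roots that lie in such a set.

A breadth-first search scans the nodes one at a time. Its *code* lists the number of nodes newly discovered at each scan. By König's lemma, some $(T,\rho)\in\mathcal C$ and some search order attain the lexicographically least code.

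Let $a_0a_1a_2a_3$ be a downward path in this search tree, with $a_0$ at depth $d$. The path and a constant $M_0<d$ are chosen in §H.3. Put $M_1=d+50\Delta M_0$.

Take $m=\Theta(n)$ distant occurrences of a large ball around $\rho$, with holes $\{a_1,a_2,a_3\}$. Assign them bijectively to the requests of Lemma 2.2, and write $\rho_i$ for the root assigned to request $i$. Put $I$ or $I'$ on $U$. Join the $\ell$-th fiber of request $i$ completely to the frame neighbors of $a_\ell$ in its occurrence.

This defines $G$ and $G'$, and the routes of $I$ give $H\sqsubseteq G$. Every edge at a token belongs to exactly one request.

Consider the components of the frame after deleting its edges that are missing from $\hat H$. Call a component *big* if it has more than $M_0$ nodes, and *small* otherwise. Request $i$ is *crossed* if, within distance $M_1$ of $\rho_i$ in $\hat H$, there is a node that lies in a big component and is adjacent in $H$ to another request's hole. A request is *bad* if it is crossed or its hole is exceptional.

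### H.2 Many Requests Are Bad

**Lemma H.1.** *There is an absolute constant $\gamma>0$ such that at least $\gamma m$ requests are bad.*

*Proof.* Let the hole of $i$ be nonexceptional. The ball around $\rho_i$ in $\hat H$ comes from a member of $\mathcal C$; in the ramified case this uses Lemma F.1. Search $\hat H$ from $\rho_i$, following the order in $T$.

While the two searches agree, minimality of the code forces the next scan to discover at least as many nodes as in $T$. If the only candidates are the nodes discovered in $T$, all of them are discovered. So the searches agree until $a_0$ is scanned, and $\rho_i$ and $a_0$ lie in one big component. The scan of $a_0$ must discover a token of the first fiber. We say that $i$ *claims* the tokens so discovered.

Now let $\ell\in\{1,2\}$. Suppose that all requests within distance five of $i$ in the sharing graph are not bad, and have claimed tokens at all levels up to $\ell$. Two of them cannot claim the same token, since they would be crossed. A fiber has as many tokens as users. Hence, in each fiber of level at most $\ell$ used within distance four of $i$, every user claims exactly one token and every token is claimed.

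The search of $i$ cannot meet a token claimed by another request, again because $i$ is not crossed. It therefore agrees with the search in $T$ until the scan of $a_\ell$, with the claimed token $x$ in place of $a_\ell$.

We show that, in $\hat H$, no edge at $x$ belongs to a request $j\ne i$. Suppose that one does, and let $J$ be the set of requests reachable from $j$ as in Lemma 2.2(c). Starting along this edge, collect everything reachable through small components and tokens of level greater than $\ell$. These tokens and components belong to the requests in $J$, so at most $32+12\Delta M_0$ nodes are collected.

There is no branch, so the exploration must meet an uncollected node other than $x$. There are two possibilities.

- The node lies in a big component and is adjacent to a hole of $J$. Then $i$ is crossed, since $i\notin J$.
- The node is a token of level at most $\ell$, reached along an edge of a request in $J$. It is not the earlier token of $i$, which by induction has no such edge. So another request claims it, and again $i$ is crossed.

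Both are excluded, so all edges at $x$ belong to $i$. By minimality of the code, the scan of $x$ discovers a token of the next fiber along an edge of $i$. Request $i$ claims it.

It follows that every request at distance more than ten from all bad requests claims a route. These routes are disjoint, because none of these requests is crossed. The sharing graph has bounded degree, so Lemma 2.2(a) proves the statement. ∎

### H.3 Few Requests Are Bad

We now choose the parameters so that fewer than $\gamma m$ requests are bad, contradicting Lemma H.1.

**The ramified case.** Build a ball with $K>12\Delta/\gamma$ zones around a ball of radius at least three. Let $M_0$ be the largest size $s$ used in these zones.

The graph $T$ contains $B$, so by Lemma 2.6 it has arbitrarily large sets with $b$ ports. By (M), it contains the ball with its zones arbitrarily far from $\rho$. Let $a_3$ be the center of such an occurrence, with $d>M_0$ and with $\rho$ outside the occurrence.

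A nonexceptional request with an intact zone is not crossed. Indeed, a path witnessing a crossing must pass through the shell $\Sigma$ of Lemma G.1 to reach the tokens. After its last visit to $\Sigma$ it continues on the inner side, and so it avoids the ports of $\hat S$. Its endpoint therefore lies in $\hat S$, together with $M_0+1$ nodes of the big component. This contradicts $|\hat S|\le M_0$.

By (1), at most $6\Delta m/K+o(n)<\gamma m$ requests are bad.

**The unramified case.** Fix $\beta>12\Delta/\gamma$, and let $M_0$ bound the size of all sets in $\mathcal L$ with at most $\beta$ ports. Choose any path $a_0a_1a_2a_3$ with $d>M_0$. Assign the occurrences to the requests uniformly at random. The frame does not depend on this assignment, and all $o(n)$ bounds below are uniform over it.

At most $3\Delta m/\beta$ big components have more than $\beta$ token neighbors in $\hat H$. There are only $o(n)$ other big components. To see this, fix $r$. Those with at most $r$ nodes are incident with an edge outside $G'$ or lie in a bounded ball not of $\mathcal L$, so they number $o(n)$. The larger ones number at most $n/r$. Hence there are at most $g=3\Delta m/\beta+o(n)$ big components.

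Record the restriction of an isomorphism $H\to\hat H$ to the preimages of the big components. A record is specified by a subgraph of $H$, the image of one node per component, and one of at most $\Delta$ choices for every further node. So there are at most $2^{O(n)}n^g$ records.

A record determines a graph $\Gamma$ of bounded degree on the occurrences. Two occurrences are joined if the root of one and a neighbor of the other's hole have recorded preimages within distance $M_1$ in $H$. Every crossed nonexceptional request lies on an edge of $\Gamma$ whose ends are assigned to requests within distance $M_1$ in the sharing graph. If there are at least $\gamma m/2$ such requests, these edges contain a forest with at least $\gamma m/4$ edges.

The graph $\Gamma$ has $2^{O(m)}$ forests. For a fixed forest with $f$ edges, at most $m^{m-f}2^{O(m)}$ of the $m!$ assignments map all its edges to such nearby pairs. The probability that this happens for some record and some forest is therefore at most
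$$2^{O(n)}\,n^{g}\,m^{-\gamma m/4}=m^{(3\Delta/\beta-\gamma/4+o(1))\,m}\longrightarrow0.$$

So for some assignment, at most $\gamma m/2+o(n)<\gamma m$ requests are bad. This contradiction completes the proof. ∎
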